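# NESTED TRUST INTERVALS FOR THE DERIVATIVE-FREE OPTIMIZATION OF TAME NONSMOOTH FUNCTIONS: ASYMPTOTIC RATES WITH EXACT AND NOISY VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a nonsmooth function of $n$ variables that is known only through its values. Liuzzi, Lucidi, Rinaldi, and Vicente proved that certain limit points of a trust-region method are Clarke stationary, under a density hypothesis on the directions. They left open the rate of convergence and the case of noisy values.

We propose a method based on nested one-dimensional searches. For a continuous function, all its limit points are global minimizers. Suppose in addition that the function attains its minimum and that, near one global minimizer, it is Lipschitz and definable in some o-minimal structure. Then, for every $\epsilon$ below a threshold depending on the function, $(\log(1/\epsilon))^{O(n^2)}$ evaluations produce a value within $\epsilon$ of the minimum. With $N$ evaluations subject to unbiased noise of bounded variance, the error is almost surely $O(N^{-1/2}(\log N)^{O(n^2)})$, and the exponent $1/2$ cannot be improved. No convexity, growth condition, or knowledge of the structure is required.

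**Keywords:** Derivative-free optimization, nonsmooth optimization, o-minimal structures, noisy black-box functions, convergence rates.

## 1. Introduction

We study how fast a nonsmooth, nonconvex black-box function can be minimized. Our starting point is the trust-region method of Liuzzi, Lucidi, Rinaldi, and Vicente [14]. Their Theorem 3.3 states that the limit of a subsequence of unsuccessful iterates is Clarke stationary, provided that the random directions drawn along that subsequence are dense in the unit sphere. Among the questions they raise are a convergence rate and an extension to stochastic objectives.

Part of this program has since been carried out. A stochastic version of the theorem was proved in [18]. The covering step of [3] secures density by construction and yields local minimizers, without a rate. For Lipschitz functions, bounds that are powers of the tolerances are known for approximate stationarity in the sense of Goldstein [13, 17], but they do not control the optimality gap. Rates for the subgradient method on semialgebraic functions are studied in [6]. Nearly linear and superlinear local rates are obtained in [5, 7, 12], using derivative information and conditions on the growth and structure of the function at the solution.

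The closest rates for the optimality gap come from hierarchical partition methods [2, 4, 15]. Suppose that the $\epsilon$-optimal set of a Lipschitz function on a box can be covered by $O(\epsilon^{-d})$ balls of radius $\epsilon$, with $d>0$. Up to logarithms, these methods guarantee an error $N^{-1/d}$ after $N$ exact values and $N^{-1/(d+2)}$ after $N$ noisy ones. Their fast rates require $d=0$, whereas the curved valley $|x_2-x_1^2|+x_1^4$ already has $d=3/4$. For convex Lipschitz functions, the noisy rate is $N^{-1/2}$ up to logarithms [1].

We show that the exponent of the convex case holds for every locally Lipschitz function that is tame near a global minimizer. Here *tame* means definable in an o-minimal structure. This includes semialgebraic functions and all finite compositions of arithmetic operations, maxima, real powers, exponentials, logarithms, and restricted analytic functions [10]. Our method has the following properties (Theorems 3.3 and 4.1).

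1. For a continuous function, every limit point is a global minimizer. In the locally Lipschitz case this gives the conclusion of [14, Theorem 3.3] for all limit points, with no density hypothesis. This part is the classical consequence of dense sampling.
2. If the function is Lipschitz and tame near a global minimizer, then an error $\epsilon$ costs $(\log(1/\epsilon))^{O(n^2)}$ evaluations for all small $\epsilon$. The values need only be accurate to $\epsilon/(\log(1/\epsilon))^{O(n)}$.
3. For the same functions, unbiased noise of bounded variance allows the almost sure rate $N^{-1/2}(\log N)^{O(n^2)}$. This is optimal up to the logarithmic factor.

To our knowledge, neither rate has been published for this class, and the noisy one is new even for semialgebraic functions.

Both rates are asymptotic, for a fixed function and dimension. They cannot be uniform over the class: the semialgebraic functions $\min\{0,\|x-c\|-2\epsilon\}$, $c\in[0,1]^n$, require of the order of $\epsilon^{-n}$ values in the worst case (see [16]). Our method differs from that of [14], and we make no claim about its practical efficiency.

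We eliminate one variable at a time, following the classical nested scheme of global optimization [20]. The difficulty is to decide what a search along a line should return. The true minimum is a tame function of the line, but it may lie in a well too narrow to be found. The output of an ordinary line search is cheap, but it need not be tame uniformly in the precision. We use instead the lowest level that can be reached with a sufficient decrease at every scale, which turns out to be both tame and cheap. Its construction borrows three standard ideas: sufficient decrease tests as in [14], the Ky Fan metric [11], and adaptive subdivision for functions of bounded variation [8].

Section 2 presents the one-dimensional algorithm, and Section 3 nests it and proves the main theorem. Section 4 deals with noise, and Section 5 lists some open questions. We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the logarithm in base 2, and $s\vee t$ for $\max\{s,t\}$.

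The problem under study is

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, and we set $f^*=\inf f$.

An *o-minimal structure* consists of a Boolean algebra of subsets of each $\mathbb R^m$, called *definable* sets. These include the semialgebraic sets and are stable under products and projections, and the definable subsets of $\mathbb R$ are the finite unions of points and intervals. A function is definable when its graph is. Any set described by a first-order formula in definable sets is definable. We use the following facts; see [9, 10] for the first three. A *box* is always open and nonempty.

- **(O1)** A definable function on $(0,1)$ is $C^1$ and monotone on some $(0,s_0)$. In particular, it has a limit in $[-\infty,+\infty]$ at $0$.
- **(O2)** A definable function on a box is $C^1$ on a dense open definable subset. If a box is a finite union of definable sets, one of them contains a box.
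- **(O3)** In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded. Hence the length of a bounded member is a definable function of the parameters.
- **(O4)** Every o-minimal structure is contained in one in which the exponential, and thus the logarithm, is definable [19].

## 2. A basic algorithm for functions of one variable

We need to summarize a function on an interval by a number that can be estimated from samples and that preserves definability. For a random variable $X$ with values in $[0,1]$, we take its Ky Fan distance to zero,

$$K(X)=\sup\{\ell\in[0,1]:\ \mathbb P(X\ge\ell)\ge\ell\}.$$

The following properties are immediate from the definition.

- **(K1)** $\inf X\le K(X)\le\sup X$.
- **(K2)** $K(X\vee\tau)=K(X)\vee\tau$ for $\tau\in[0,1]$.
- **(K3)** $K(X)$ changes by at most $\beta$ if $X$ changes pointwise by at most $\beta$, or if every probability $\mathbb P(X\ge\ell)$ changes by at most $\beta$.

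For an integer $M\ge1$, let $\mathcal H_M$ be the class of functions $h:\mathbb R\to[0,1]$ such that every set $\{h\ge\ell\}$ has at most $M$ boundary points. If $h\in\mathcal H_M$ and $\tau\in[0,1]$, then $h\vee\tau\in\mathcal H_M$. For $y\in\mathbb R$ and $s>0$, put

$$F_h(y,s)=K(h(Y)),\qquad Y\text{ uniform on }[y+s/2,\,y+s].$$

By (K3), $F_h$ is continuous.

Fix a *trust interval* $T=[b,b+\Delta)$ and let $\sigma(t)=t-t^3/3$, which is increasing and 1-Lipschitz on $[0,1]$. We say that $h$ *reaches* the level $\ell\ge0$ at $(y,r)\in T\times(0,\Delta]$ if

$$F_h(y,r)\le\ell\qquad\text{and}\qquad F_h(y,s/4)\le\sigma(F_h(y,s))+\frac{\ell^3}{6}\quad\text{for all }s\in(r,\Delta]. \tag{2}$$

The second condition asks for a sufficient decrease whenever the radius is divided by four. Any level above a reached one is also reached. Let $E_T(h)$ be the infimum of the levels reached by $h$. Taking $r=\Delta$ shows that $E_T(h)\in[0,1]$. The algorithm below estimates this number.

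> **Algorithm `Basic TI` (Basic Trust-Interval Algorithm)**
>
> **Input.** $T=[b,b+\Delta)$, a floor $\tau\in(0,1]$, integers $B\ge1$ and $q\ge32$, and a black box with values in $[0,1]$. Write $\Delta_j=4^{-j}\Delta$. Generation $0$ consists of $T$.
>
> **For** $j=0,\dots,B$
>
> - For each interval $I=[c,c+\Delta_j)$ of generation $j$, request the values at $c+l\Delta_j/q$, $l=0,\dots,2q-1$. These are the *samples of $I$*. Let $\operatorname{osc}(I)$ be their largest value minus their smallest.
> - If $j<B$, select $B$ intervals with the largest $\operatorname{osc}(I)$, or all of them if there are fewer. Split each into four equal half-open intervals. These form generation $j+1$.
>
> **End For**
>
> **Model.** Call $(y,s)$ *explored* if, for some $j$, we have $s\in(\Delta_{j+1},\Delta_j]$ and $y$ lies in an interval $I$ of generation $j$. For such a pair, let $\hat F(y,s)$ and $\hat G(y,s)$ be the values of $K$ for the empirical distributions of the samples of $I$ taken in $[y+s/2,y+s]$ and in $[y+s/8,y+s/4]$, respectively.
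>
> **Return** the least $\ell\ge\tau$ such that (2) holds at some explored pair $(y,r)$, with $\hat F(y,\cdot)$ in place of $F_h(y,\cdot)$ and $\hat G(y,s)$ in place of $F_h(y,s/4)$.

If $(y,r)$ is explored, so is $(y,s)$ for every $s\in(r,\Delta]$. The two windows in the model step lie in $[c,c+2\Delta_j)$ and are longer than $\Delta_j/32$, so they contain samples. The models are constant on the cells of a finite arrangement of lines in the $(y,s)$-plane. The last step is therefore a finite computation with stored values.

Whatever the black box, the algorithm requests at most $10qB^2$ values. Its output lies in $[\tau,1]$ and, by (K1), is not smaller than the least value received.

We first record two properties of reached levels.

**Lemma 2.1.** *Let $h\in\mathcal H_M$.*

*(a) If $h$ reaches $\ell$ at $(y,r)$, then $r$ can be enlarged so that (2) still holds and*

$$F_h(y,s)>\ell,\qquad F_h(y,s)-F_h(y,s/4)\ge\frac{\ell^3}{6}\qquad\text{for all }s\in(r,\Delta]. \tag{3}$$

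*(b) If $\tau\in(0,1]$ and $0\le\tau'\le\sigma(\tau)$, then $h$ and $h\vee\tau'$ reach the same levels $\ell\ge\tau$.*

*Proof:* (a) By continuity there is a largest $r\le\Delta$ with $F_h(y,r)\le\ell$. For this $r$, both (2) and the first inequality in (3) hold. The second follows from (2), since $F_h(y,s)^3/3-\ell^3/6\ge\ell^3/6$.

(b) Let $g=h\vee\tau'$. By (K2), $F_g=F_h\vee\tau'$. As $\tau'\le\ell$, the inequalities $F_g\le\ell$ and $F_h\le\ell$ are equivalent. Suppose that one of the two functions reaches $\ell$ at a pair $(y,r)$ chosen as in (a). For $s\in(r,\Delta]$ we have $F_g(y,s)=F_h(y,s)>\tau$. The right-hand side of the second inequality in (2) is then the same for $g$ and $h$, and it is at least $\sigma(\tau)\ge\tau'$. Hence that inequality holds for both functions. ∎

Part (b) says that values slightly below the floor need not be resolved. This is what will give the optimal exponent under noise.

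**Theorem 2.2.** *Let $h\in\mathcal H_M$ and $0\le\tau'\le\sigma(\tau)$. Suppose that every value received by Algorithm `Basic TI` is within $\eta$ of the corresponding value of $h\vee\tau'$, and put $\beta=\eta+32(M+2)/q$. If*

$$\beta\le\frac{\tau^3}{48}\qquad\text{and}\qquad B\ge\frac{24M}{\tau^3}, \tag{4}$$

*then the output is within $4\beta/\tau^2$ of $E_T(h)\vee\tau$.*

*Proof:* Let $g=h\vee\tau'$. By Lemma 2.1(b), $E_T(h)\vee\tau$ is the infimum of the levels $\ell\ge\tau$ reached by $g$. We proceed in three parts.

(A) *The models are accurate.* Let $J$ be a window of an explored pair in generation $j$, and let $\omega=\Delta_j/q$ be the grid spacing. The set $A=J\cap\{g\ge\ell\}$ is a disjoint union of at most $M+1$ intervals. If $n_A$ and $n_J$ count the grid points in $A$ and $J$, then

$$\big|n_A\omega-|A|\big|\le(M+1)\omega,\qquad \big|n_J\omega-|J|\big|\le\omega.$$

Since $n_A\le n_J$, it follows that

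$$\left|\frac{n_A}{n_J}-\frac{|A|}{|J|}\right|\le\frac{(M+2)\omega}{|J|}\le\frac{32(M+2)}{q}.$$

Applying both parts of (K3), we obtain at every explored pair

$$|\hat F(y,s)-F_g(y,s)|\le\beta,\qquad|\hat G(y,s)-F_g(y,s/4)|\le\beta. \tag{5}$$

For $\ell\ge\tau$, the level $\ell'=\ell+4\beta/\tau^2$ satisfies $\ell'\ge\ell+\beta$ and $\ell'^3/6\ge\ell^3/6+2\beta$. So if (2) holds at an explored pair with level $\ell$ for the model, it holds with level $\ell'$ for $g$. The same is true with the roles of $g$ and the model exchanged. It only remains to show that every level $\ell\ge\tau$ reached by $g$ is reached at an explored pair.

(B) *Intervals with large oscillation are split.* For $I=[c,c+\Delta_j)$, write $I^+=[c,c+2\Delta_j)$. If $\inf_{I^+}g<\ell<\sup_{I^+}g$, then $I^+$ contains a boundary point of $\{g\ge\ell\}$. Each point lies in at most two of the sets $I^+$ of one generation. Integrating over $\ell\in[0,1]$ gives

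$$\sum_{I\text{ in generation }j}\Big(\sup_{I^+}g-\inf_{I^+}g\Big)\le2M.$$

An interval with $\operatorname{osc}(I)\ge\tau^3/8$ contributes at least $\tau^3/8-2\eta\ge\tau^3/12$ to this sum. There are thus at most $24M/\tau^3\le B$ such intervals, and all of them are split when $j<B$.

(C) *The relevant pairs are explored.* Let $g$ reach $\ell\ge\tau$ at a pair $(y,r)$ satisfying (3), and let $j$ be such that $\Delta_j>r$. Adding the decreases in (3) for $s=\Delta_0,\dots,\Delta_j$ gives $(j+1)\tau^3/6\le1$, so $j<B$. If $y$ lies in an interval $I$ of generation $j$, then (K1), (3), and (5) yield

$$\operatorname{osc}(I)\ge\hat F(y,\Delta_j)-\hat G(y,\Delta_j)\ge\frac{\tau^3}{6}-2\beta\ge\frac{\tau^3}{8}.$$

By (B), $y$ then lies in an interval of generation $j+1$. Starting from $y\in T$, induction shows that $(y,r)$ is explored. ∎

## 3. A nested algorithm for functions of several variables

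### 3.1. Reduced functions

We measure the optimality gap on a logarithmic scale, through the nondecreasing function

$$\lambda(t)=\frac{1}{1\vee\log(1/t)}\quad(t>0),\qquad\lambda(0)=0.$$

It satisfies $\lambda(2^{-i})=1/i$ for $i\ge1$, and it is $(2/t)$-Lipschitz on $[t,\infty)$.

A *design* is a list $(v_m,T_m)_{m=1}^n$, where $v_m\in\mathbb Q^m$ has a nonzero last coordinate and $T_m$ is a trust interval with rational endpoints. Given a design and a definable function $u_n:\mathbb R^n\to[0,1]$, we define *reduced functions* by

$$u_{m-1}(x)=E_{T_m}\big(t\mapsto u_m((x,0)+tv_m)\big),\qquad x\in\mathbb R^{m-1},\quad m=n,\dots,1. \tag{6}$$

Here $\mathbb R^0$ is a point, so $u_0$ is a number.

These functions are well defined and definable. Indeed, suppose that $u_m$ is definable. By (O3), its restrictions to the lines in (6) all belong to one class $\mathcal H_M$, and the probabilities entering $F_h$ are definable in $(x,y,s,\ell)$. The supremum defining $K$, the conditions (2), and the infimum defining $E_{T_m}$ are first-order formulas. Hence $u_{m-1}$ is definable.

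### 3.2. The method

We would like to compute $u_0$ for $u_n=\lambda(f-f^*)$. Since $f^*$ is unknown, we replace it by a guess $z$. Let $\hat f(x)$ denote the value returned when $f(x)$ is requested. It may be inexact, and it may vary from one request to the next.

For integers $3\le i\le k$, put

$$\tau_m=\frac1{i+m},\qquad\delta_{k,i}=2^{-i-n-2}k^{-3n-3},\qquad\delta_k=\delta_{k,k}.$$

A *pass* with parameters $(k,i,z)$ and a given design is the recursive computation of $\hat u_0$ from the following rules.

- For $x\in\mathbb R^n$, $\hat u_n(x)=\lambda\big((\hat f(x)-z)\vee2^{-i-n}\big)$.
- For $x\in\mathbb R^{m-1}$, $\hat u_{m-1}(x)$ is the output of Algorithm `Basic TI` for the black box $t\mapsto\hat u_m((x,0)+tv_m)$, with $T=T_m$, $\tau=\tau_{m-1}$, $B=k^4$, and $q=k^{3n+3}$.

A pass requests at most $(10k^{3n+11})^n$ values of $f$. The complete method tries more and more designs, and refines the guess one binary digit at a time.

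> **Algorithm `Nested TI` (Nested Trust-Interval Algorithm)**
>
> **Initialization.** Choose $x_0\in\mathbb R^n$ and an enumeration of the countable set of designs.
>
> **For** $k=3,4,\dots$
>
> - Request the value at $x_0$.
> - **For** $i=3,\dots,k$
>   - Let $w$ be the least value $\hat f$ received so far in iteration $k$.
>   - For each of the first $k$ designs and each $z\in\delta_{k,i}\mathbb Z$ with $|z-w|\le k2^{-i}$, perform a pass with parameters $(k,i,z)$.
> - **End For**
> - Let $x_k$ be a point at which the least value $\hat f$ of iteration $k$ was received.
>
> **End For**

Each stage $i$ uses at most $2^{n+3}k^{3n+4}+1$ guesses. Therefore, for every $f$, the number of values requested in iteration $k$ is at most

$$C_nk^{\nu},\qquad\nu=3n^2+14n+6, \tag{7}$$

where $C_n$ depends only on $n$. We call iteration $k$ *accurate* if $|\hat f(x)-f(x)|\le\delta_k$ for all its requests.

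### 3.3. Convergence analysis

The rate will be proved under the following local condition.

**Assumption 3.1.** *The infimum $f^*$ is finite, and there is a point $a\in\mathbb R^n$ such that:*

*(i) the restriction of $f$ to a closed ball of center $a$ and radius $\rho>0$ is definable in some o-minimal structure;*

*(ii) for some $\alpha>0$ and every $v$ in some nonempty open set, $f(a+sv)-f^*=O(s^\alpha)$ as $s\downarrow0$.*

Condition (ii) holds with $\alpha=1$ whenever $a$ is a global minimizer and $f$ is Lipschitz near $a$.

The main task is to find a design for which $u_0=0$. The reduced functions need not be continuous, so we first show that a bounded definable function is regular on some cone. Facts of this type are standard in o-minimal geometry, and we include a proof for completeness.

**Lemma 3.1.** *Let $W\subset\mathbb R^m$ be a box and $U:W\times(0,1)\to[0,1]$ be definable. There are a box $W'\subset W$ and $s_0,L>0$ such that $U(\cdot,s)$ is $L$-Lipschitz on $W'$ for every $s\in(0,s_0)$.*

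*Proof:* We use the following observation repeatedly.

(∗) If a definable property of $(v,s)$ holds, for each $v$ in a box, for all sufficiently small $s>0$, then it holds on $W'\times(0,s_0)$ for some smaller box $W'$ and some $s_0>0$.

To see this, consider the largest $s(v)\le1$ such that the property holds on $\{v\}\times(0,s(v))$. This function is positive and definable. By (O2) it is continuous, and hence bounded away from zero, on some box.

Let $D$ be a dense open definable set on which $U$ is $C^1$. For each $v$, either $(v,s)\in D$ for all small $s$, or $(v,s)\notin D$ for all small $s$. By (∗) and the density of $D$, the second case cannot hold throughout a box. Using (O2) and (∗), we may thus assume that $U$ is $C^1$ on $W\times(0,s_0)$.

By (O1), each partial derivative $\partial U(v,s)/\partial v_l$ has a limit in $[-\infty,+\infty]$ as $s\downarrow0$. Suppose that this limit is $+\infty$ throughout a box. By (∗), we may shrink the box so that the derivative is nonnegative there for all small $s$. Its integral over a segment parallel to the $l$-th axis then tends to $+\infty$, by Fatou's lemma. This is impossible, since $0\le U\le1$. The limit $-\infty$ is excluded in the same way.

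By (O2), there is therefore a box on which $\lim_{s\downarrow0}\|\nabla_vU(v,s)\|$ is finite. This limit is definable, so on a smaller box it is less than some constant $L$. Applying (∗) to the property $\|\nabla_vU(v,s)\|\le L$ completes the proof. ∎

We say that $u:\mathbb R^m\to[0,1]$ *decays at* $a$ if

$$u(a+sv)=O\big(1/\log(1/s)\big)\quad\text{as }s\downarrow0$$

for every $v$ in some nonempty open subset of $\mathbb R^m$. For $m=0$ this means $u=0$. The next lemma shows that decay survives the elimination of a variable.

**Lemma 3.2.** *Let $m\ge1$, and let $u:\mathbb R^m\to[0,1]$ be definable and decay at $a$. There is $v\in\mathbb Q^m$, with nonzero last coordinate, for which the following holds. Write $a=(a',0)+yv$. For every sufficiently short trust interval $T$ containing $y$, the function*

$$u'(x)=E_T\big(t\mapsto u((x,0)+tv)\big),\qquad x\in\mathbb R^{m-1},$$

*decays at $a'$.*

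*Proof:* Apply Lemma 3.1 to $U(v,s)=u(a+sv)$, on a box of directions along which $u$ decays. Choose a rational $v\in W'$ with nonzero last coordinate, and let $\phi(s)=U(v,s)$.

We claim that, for all small $\Delta\in(0,s_0)$, the function $\phi$ is nondecreasing on $(0,\Delta]$ and

$$\phi(s/2)\le\sigma(\phi(s)),\qquad0<s\le\Delta. \tag{8}$$

This is clear if $\phi$ vanishes near $0$. Otherwise, by (O1), $\phi$ is positive, nondecreasing, and $C^1$ near $0$. The function $\psi=1/\phi$ satisfies $\psi(s)\ge c\ln(1/s)$ near $0$, for some $c>0$. The definable function $-s\psi'(s)$ has a limit at $0$, and this limit is at least $c$ by l'Hôpital's rule. Integrating, we get $\psi(s/2)-\psi(s)\ge c_1$ for small $s$, where $c_1=(c\ln2)/2$. Thus

$$\phi(s/2)\le\phi(s)-\frac{c_1\phi(s)^2}{1+c_1\phi(s)},$$

and (8) follows because $\phi(s)\to0$.

Let $T\ni y$ have such a length $\Delta$. Take $r\in(0,\Delta]$ so small that the closed ball of center $v$ and radius $8r$ lies in $W'$. Let $\|x-a'\|\le r^2$, and put $h(t)=u((x,0)+tv)$. For $t\in[r/8,\Delta]$ we have

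$$h(y+t)=U\Big(v+\frac{(x-a',0)}{t},\,t\Big),\qquad\text{and so}\qquad|h(y+t)-\phi(t)|\le8Lr.$$

By (K1), $F_h(y,r)\le\phi(r)+8Lr$. Likewise, for $s\in(r,\Delta]$ we have $F_h(y,s)\ge\phi(s/2)-8Lr$, and (8) gives

$$F_h(y,s/4)\le\phi(s/4)+8Lr\le\sigma(\phi(s/2))+8Lr\le\sigma(F_h(y,s))+16Lr.$$

Comparing with (2), we conclude that

$$u'(x)\le\big(\phi(r)+8Lr\big)\vee(96Lr)^{1/3}=O\big(1/\log(1/r)\big).$$

This holds for all small $r$ and all $x$ with $\|x-a'\|\le r^2$. Hence $u'$ decays at $a'$. ∎

We can now show that, for one fixed design, a pass with a good guess finds a good point.

**Proposition 3.1.** *Let Assumption 3.1 hold. There are a design and an integer $k_1$ with the following property. If $k\ge k_1$, $3\le i\le k$, $|z-f^*|\le\delta_{k,i}$, and all values are returned with error at most $\delta_{k,i}$, then the pass with parameters $(k,i,z)$ receives a value*

$$\hat f(x)\le f^*+3\cdot2^{-i}.$$

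*Proof:* (A) *Choice of the design.* Let $u_n=\lambda(f-f^*)$ on the ball of Assumption 3.1, and $u_n=1$ outside it. By (O4), $u_n$ is definable in some o-minimal structure. By condition (ii), it decays at $a_n=a$.

Apply Lemma 3.2 for $m=n,\dots,1$. At each step it provides $v_m$ and a decomposition $a_m=(a_{m-1},0)+y_mv_m$. We choose $T_m\ni y_m$ with rational endpoints, short enough for the lemma and such that $2|T_m|\,\|v_m\|\le\rho/n$. The function $u_{m-1}$ in (6) is then definable and decays at $a_{m-1}$. At the end we obtain $u_0=0$.

Pad the vectors $v_m$ with zeros so that they lie in $\mathbb R^n$. Then $a=\sum_my_mv_m$, and every point at which a pass requests $f$ has the form $\sum_mt_mv_m$ with $|t_m-y_m|\le2|T_m|$. All these points lie in the ball of Assumption 3.1.

By (O3), there is an $M$ such that all the restrictions to lines in (6) belong to $\mathcal H_M$. We set $k_1=n\vee16(32M+65)$.

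(B) *Propagation of errors.* We prove by downward induction on $m$ that every value computed during the pass satisfies

$$\big|\hat u_m(x)-(u_m(x)\vee\tau_m)\big|\le k^{-3m-3}. \tag{9}$$

For $m=n$, we have $u_n(x)\vee\tau_n=\lambda((f(x)-f^*)\vee2^{-i-n})$. The Lipschitz bound for $\lambda$ shows that the error is at most $2^{i+n+1}\cdot2\delta_{k,i}=k^{-3n-3}$.

Assume (9) for some $m\ge1$. We apply Theorem 2.2 with $\tau=\tau_{m-1}$, $\tau'=\tau_m$, and $\eta=k^{-3m-3}$. Writing $p=i+m-1$, we have

$$\tau-\tau'=\frac1{p(p+1)}\ge\frac1{3p^3},$$

so that $\tau'\le\sigma(\tau)$. Moreover,

$$\tau\ge\frac1{2k},\qquad\beta\le(32M+65)k^{-3m-3}\le\frac{k^{-3m-2}}{16}.$$

These bounds give (4), since $k^{-5}/16\le1/(384k^3)$ and $B=k^4\ge192Mk^3$. The error in $\hat u_{m-1}$ is therefore at most $4\beta/\tau^2\le16k^2\beta\le k^{-3m}$. This is (9) for $m-1$.

(C) *Conclusion.* Since $u_0=0$ and $i\le k$, (9) gives

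$$\hat u_0\le\frac1i+\frac1{k^3}\le\frac1{i-1}\le\frac12.$$

Each call of Algorithm `Basic TI` returns a number not smaller than the least value it received. Hence $\hat u_n(x)\le1/(i-1)$ for some request $x$. By the definition of $\lambda$, this means $\hat f(x)-z\le2^{1-i}$. The result follows from $z\le f^*+2^{-i}$. ∎

The main theorem follows by checking that a good guess is available at every stage.

**Theorem 3.3.** *Let $\{x_k\}$ be generated by Algorithm `Nested TI`.*

*(i) If $f$ is continuous and all but finitely many iterations are accurate, then $f(x_k)\to f^*$. Every limit point of $\{x_k\}$ is then a global minimizer of (1), and it is Clarke stationary if $f$ is Lipschitz near it.*

*(ii) Let Assumption 3.1 hold. There is $k_0$, depending only on $f$, $x_0$, and the enumeration of the designs, such that every accurate iteration $k\ge k_0$ satisfies*

$$f(x_k)-f^*\le2^{2-k}. \tag{10}$$

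*Consequently, for all sufficiently small $\epsilon$, a point with $f(x)-f^*\le\epsilon$ is obtained from*

$$O\big((\log(1/\epsilon))^{3n^2+14n+7}\big)$$

*values, provided that their errors are at most $c_n\epsilon/(\log(1/\epsilon))^{3n+3}$. The constant $c_n>0$ and the implied constant depend only on $n$.*

*Proof:* (i) Let $x\in\mathbb Q^n$. Consider a design in which $v_m=(0,\dots,0,1)$ and the left endpoint of $T_m$ is the $m$-th coordinate of $x$. Every pass with this design requests $f(x)$. Hence $f(x_k)\le f(x)+2\delta_k$ for all large $k$. By continuity, $f(x_k)\to f^*$ and every limit point is a minimizer. The Clarke directional derivatives of a locally Lipschitz function are nonnegative at a minimizer.

(ii) Choose $k_0\ge k_1$ so that the design of Proposition 3.1 is among the first $k_0$, and so that $f(x_0)-f^*+1\le(k_0-1)/8$. Consider an accurate iteration $k\ge k_0$. We claim that, at the start of stage $i$,

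$$|w-f^*|\le(k-1)2^{-i}. \tag{11}$$

This holds for $i=3$ by the choice of $k_0$. Suppose that it holds for some $i$, and let $z$ be an element of $\delta_{k,i}\mathbb Z$ nearest to $f^*$. Then $|z-w|\le k2^{-i}$, so this guess is tried. As $\delta_k\le\delta_{k,i}$, Proposition 3.1 applies. At the end of the stage, the least value $w'$ received so far satisfies

$$-\delta_k\le w'-f^*\le3\cdot2^{-i}.$$

Since $k\ge7$, this gives (11) for $i+1$. After the last stage we have $f(x_k)\le f^*+3\cdot2^{-k}+\delta_k$, which proves (10).

For the last assertion, take $k=\lceil\log(4/\epsilon)\rceil$, which is at least $k_0$ for small $\epsilon$. Sum (7) over the iterations up to $k$, and use the definition of $\delta_k$. ∎

**Remark 3.1.** Part (ii) uses no continuity beyond Assumption 3.1(ii). It therefore covers a feasible set that is known only through a membership test. Suppose that, near a constrained global minimizer $a$, the objective is Lipschitz and is definable in the same structure as the feasible set. Suppose also that this set contains an open truncated cone with vertex $a$. It is then enough to assign to infeasible points a constant value larger than the optimal one.

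## 4. Noisy function values

Suppose now that an observation at $x$ returns $f(x)+\xi$. We assume that, conditionally on the past, $\xi$ has mean zero and variance at most $\varsigma^2<\infty$. The bound $\varsigma$ need not be known. In iteration $k$ we take each value $\hat f(x)$ to be the average of

$$S_k=k^{\nu+2}\delta_k^{-2}$$

new observations, with $\nu$ as in (7). Let $\bar x_N$ be the last iterate completed within $N$ observations.

**Theorem 4.1.** *Under this noise model, the following statements hold almost surely. If $f$ is continuous, every limit point of $\{\bar x_N\}$ is a global minimizer. If Assumption 3.1 holds, then*

$$f(\bar x_N)-f^*=O\big(N^{-1/2}(\log N)^{\mu}\big),\qquad\mu=3n^2+17n+10.$$

*Proof:* Conditionally on the past, the error of an average in iteration $k$ has second moment at most $\varsigma^2/S_k$. By Chebyshev's inequality, it exceeds $\delta_k$ in absolute value with probability at most $\varsigma^2k^{-\nu-2}$. In view of (7), iteration $k$ fails to be accurate with probability at most $C_n\varsigma^2k^{-2}$. By the Borel–Cantelli lemma, almost surely all but finitely many iterations are accurate, and Theorem 3.3 applies.

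Iteration $k$ uses at least $4^k$ observations and at most $C_nk^\nu S_k=O(4^kk^{2\mu})$. If $\bar x_N=x_k$, then iteration $k$ is complete and iteration $k+1$ is not. Hence $4^k\le N=O(4^kk^{2\mu})$. It follows that $2^{-k}=O(N^{-1/2}(\log N)^\mu)$, and (10) gives the rate. ∎

The exponent $1/2$ cannot be improved, even for a fixed function of max-linear type. We verify this by the classical two-point argument of Le Cam (see [21]), averaged over the parameter.

**Proposition 4.1.** *Let the noise be independent and standard Gaussian. Consider any method, possibly randomized, that outputs $\bar x_N$ after $N$ observations. There is $\theta\in[0,2]$ such that, for $f_\theta(x)=|e_1^\top x-\theta|$, with probability at least $1/8$,*

$$f_\theta(\bar x_N)-\min f_\theta\ge\frac1{2\sqrt N}\qquad\text{for infinitely many }N.$$

*Proof:* Let $\gamma=1/(2\sqrt N)$, and let $p_N(\theta)$ be the probability that $f_\theta(\bar x_N)\ge\gamma$ when the objective is $f_\theta$. The functions $f_\theta$ and $f_{\theta+2\gamma}$ differ by at most $2\gamma$. The Kullback–Leibler divergence between the corresponding laws of the run, up to $N$ observations, is thus at most $N(2\gamma)^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

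No point has value below $\gamma$ for both functions, so $p_N(\theta)+p_N(\theta+2\gamma)\ge1/2$. Integrating over $\theta\in[0,1]$ gives $\int_0^2p_N(\theta)\,d\theta\ge1/4$. By the reverse Fatou lemma, some $\theta\in[0,2]$ has $\limsup_Np_N(\theta)\ge1/8$. The probability that the event occurs infinitely often is at least this upper limit. ∎

## 5. Conclusions

We have given a derivative-free method whose limit points minimize any continuous objective. For functions that are Lipschitz and tame near a global minimizer, it eventually needs only polylogarithmically many exact values, and its rate under noise is optimal up to logarithms. For this class, the dimension and the shape of the valleys do not affect the power of $N$.

Several questions remain open. We do not know whether a linear rate is possible with exact values in every o-minimal structure, or whether the exponent $O(n^2)$ of the logarithm can be made independent of $n$. The threshold $k_0$ comes from an enumeration of designs and may be very large, and it would be useful to bound it for natural subclasses. Finally, a practical method would have to learn the directions and intervals from the sampled values, perhaps with the help of models such as those of [14].

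## References

[1] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 23:213–240, 2013.

[2] P. L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Algorithmic Learning Theory*, 2019.

[3] P.-Y. Bouchet, C. Audet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

[4] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *J. Mach. Learn. Res.*, 12:1655–1695, 2011.

[5] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[6] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

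[7] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

[8] R. A. DeVore. Nonlinear approximation. *Acta Numer.*, 7:51–150, 1998.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge, 1998.

[10] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[11] K. Fan. Entfernung zweier zufälligen Größen und die Konvergenz nach Wahrscheinlichkeit. *Math. Z.*, 49:681–683, 1944.

[12] B. Gebken and M. Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

[13] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. arXiv:2307.04504, 2023.

[14] G. Liuzzi, S. Lucidi, F. Rinaldi, and L. N. Vicente. Trust-region methods for the derivative-free optimization of nonsmooth black-box functions. *SIAM J. Optim.*, 29:3012–3035, 2019. Numbering as in Preprint 19–45, Department of Mathematics, University of Coimbra.

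[15] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems 24*, 2011.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[17] A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.

[18] F. Rinaldi, L. N. Vicente, and D. Zeffiro. Stochastic trust-region and direct-search methods: A weak tail bound condition and reduced sample sizing. *SIAM J. Optim.*, 34:2067–2092, 2024.

[19] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508:189–211, 1999.

[20] R. G. Strongin and Ya. D. Sergeyev. *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*. Kluwer, Dordrecht, 2000.

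[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
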